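# Randomized low-rank approximations without moment assumptions: each test distribution has its own loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the randomized SVD, without power iterations, for test matrices whose columns are independent copies of an arbitrary random vector. To each distribution we attach an explicit loss. Scale the input so that its optimal rank-$k$ loss is at most one. Then $O((k+\log(1/\delta))/\varepsilon)$ samples give, with probability at least $1-\delta$, a sketch whose range contains a rank-$k$ approximation with loss within $\varepsilon$ of optimal. The constant is absolute, and no moment, isotropy or anti-concentration condition is needed. For symmetric $p$-stable entries, $0<p\le2$, the loss is the sum of the $p$th powers of the column errors and the guarantee is a relative one. In particular, a Cauchy test matrix makes the randomized SVD a range finder for robust principal component analysis. For fixed $p$, no test matrix chosen independently of the input improves the order $k/\varepsilon$. For symmetric i.i.d. entries we prove a converse: a dimension-free guarantee for a column-wise loss holds if and only if that loss is comparable, near zero, to the loss of the distribution.

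## 1. Introduction

The randomized SVD is a basic tool of numerical linear algebra. Given $A\in\mathbb R^{m\times n}$, it draws a random matrix $\Omega\in\mathbb R^{n\times\ell}$, computes an orthonormal basis $Q$ for the range of $A\Omega$, and returns
$$A\approx QQ^\top A .$$
If $\Omega$ is Gaussian, $O(k/\varepsilon)$ samples bring the expected squared Frobenius error within a factor $1+\varepsilon$ of the best rank-$k$ error [9].

Saibaba and Międlar [17] asked which properties make a distribution suitable for this algorithm. They found sufficient conditions for four classes of random matrices, all with isotropic columns and hence finite second moments. Yet their experiments with Cauchy matrices, which belong to none of these classes, gave errors close to the Gaussian ones. They left open whether moment conditions are necessary, how heavier tails can be analyzed, and whether the logarithmic factors and the dependence on the failure probability can be improved.

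We approach these questions by treating the error measure as an unknown. The distribution of the columns turns out to select a loss, and the algorithm is near-optimal for that loss at a rate that does not depend on the distribution. For example, let $\Omega$ have independent Cauchy entries and $\ell\ge C(k+\log(1/\delta))/\varepsilon$ columns. With probability at least $1-\delta$, the columns $a_j$ of $A$ then satisfy
$$\sum_{j=1}^n\|a_j-QQ^\top a_j\|_2\le(1+\varepsilon)\min_{\dim H\le k}\ \sum_{j=1}^n\operatorname{dist}(a_j,H).\tag{1.1}$$
The right side is the sum-of-distances objective of robust principal component analysis. With a number of samples independent of the size of $A$, Gaussian matrices do not achieve (1.1) within any constant factor.

**Contributions and outline.**

1. For every distribution of i.i.d. columns we prove an oracle inequality in an explicit loss (Theorem 3.2). Its remainder is $O(k/\ell)$ in expectation and $O((k+\log(1/\delta))/\ell)$ with probability $1-\delta$.
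2. For symmetric i.i.d. entries the loss is a sum over the columns of the error. For $p$-stable entries we obtain relative error for $\ell_p$ subspace approximation, with one constant for all $0<p\le2$ (Theorem 3.4).
3. We characterize the pairs of a symmetric entry distribution and a column-wise loss that admit a dimension-free guarantee (Theorem 3.5).
4. For fixed $p$, we show that the order $k/\varepsilon$ is optimal among all test matrices chosen independently of $A$ (Theorem 3.6).

Section 2 fixes notation, Section 3 states and discusses the results, and Section 4 contains the proofs.

**Previous work.** Epperly and Webber [7] obtained sharp bounds for rotation-invariant test matrices and proved them minimax optimal. Yang [22] studies when other sketches attain Gaussian accuracy. Camaño, Epperly, Meyer and Tropp [2] showed that isotropy and injectivity on subspaces give constant-factor bounds, and Townsend and Wang [19] showed that these two properties do not give relative error. These works fix a unitarily invariant norm and look for conditions on $\Omega$.

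Robust subspace approximation has mostly been treated by sampling that depends on $A$ [3, 4]. Woodruff and Yasuda [21, Theorem 1.9] showed that a $(1+\varepsilon)$-optimal subspace lies in the span of $O(k\varepsilon^{-2}\log^3(k/\varepsilon))$ columns of $A$ for $p=1$, and of $O(k\varepsilon^{-1}\log^3(k/\varepsilon))$ columns for $1<p<2$. The oblivious methods in [12, 13] use specially designed sketches whose sizes are polynomial in $k$, $1/\varepsilon$ and $\log n$. Theorem 3.4 uses $O(k/\varepsilon)$ oblivious matrix–vector products, although it does not select actual columns. It also avoids oblivious $\ell_1$ subspace embeddings, whose distortion is nearly linear in $k$ when their dimension is polynomial in $k$ [20].

Several ingredients are borrowed. Stable laws were introduced for estimating $\ell_p$ norms by Indyk [10], and Pettie and Wang [16] relate Lévy processes to the estimation of other additive functionals. Our leave-one-out calculation follows the distribution-free regression bounds of Forster and Warmuth [8] and of Mourtada, Vaškevičius and Zhivotovskiy [14]; see [6] for leave-one-out error estimation in the randomized SVD. The combination of a forward and a reverse martingale comes from Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1].

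**What is not covered.** We do not treat the spectral norm used in [17], power iterations, round-off, or test matrices with dependent columns. Our upper bounds apply directly to the computed matrix $QQ^\top A$. They also assert that a good rank-$k$ approximation exists inside the computed range, but finding it is a separate optimization problem. For a loss that is not homogeneous, the guarantee is additive and requires the scaling stated in Corollary 3.3. We report no numerical experiments.

## 2. Background

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, $k,\ell\ge1$, and $C,C_1,C_2$ are absolute constants.

### 2.1. Losses and scale mixtures

A *profile* is a continuous nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It defines the *column-wise loss*
$$\mathcal L_\rho(R)=\sum_{j=1}^n\rho(\|Re_j\|).$$
The profile $r^2$ gives the squared Frobenius norm. Profiles that grow more slowly reduce the influence of outlying columns.

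We use Bernstein functions of the form $\phi(t)=bt+\int_{(0,\infty)}(1-e^{-tu})\,\nu(du)$, where $b\ge0$ and $\int\min\{1,u\}\,\nu(du)<\infty$. For each such $\phi$ there is a random variable $s\ge0$ with $\mathbb E e^{-ts}=e^{-\phi(t)}$ [18, Chapter 5].

An example is $\phi(t)=t^{p/2}$ with $0<p\le2$. If $\eta$ is an independent standard normal variable, then $\sqrt s\,\eta$ has characteristic function $\exp(-2^{-p/2}|t|^p)$. Up to scale, this is the *symmetric $p$-stable* law. It is Cauchy for $p=1$ and Gaussian for $p=2$.

### 2.2. Randomized SVD

The algorithm forms the sketch $A\Omega$, computes an orthonormal basis $Q$ of its range, and returns $QQ^\top A$ in factored form. The output depends only on that range. Multiplying the columns of $\Omega$ by nonzero scalars therefore has no effect, and multiplying $A$ by a nonzero scalar does not change $QQ^\top$.

### 2.3. Setup for the analysis

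For a continuous loss $\mathcal L$ and a target rank $k$, define
$$\mathrm{opt}=\inf_{\operatorname{rank}B\le k}\mathcal L(A-B),\qquad 
\mathrm{opt}(\Omega)=\inf_{\substack{\operatorname{rank}B\le k\\ \operatorname{range}B\subseteq\operatorname{range}(A\Omega)}}\mathcal L(A-B).$$
Every loss in this paper satisfies $\mathcal L(PR)\le\mathcal L(R)$ for orthogonal projectors $P$. Each $B$ in the second infimum satisfies $(I-QQ^\top)(A-B)=A-QQ^\top A$. Hence
$$\mathcal L(A-QQ^\top A)\le\mathrm{opt}(\Omega),\qquad \mathrm{opt}\le\mathrm{opt}(\Omega).\tag{2.1}$$
For column-wise losses both infima are attained, by compactness of the set of subspaces.

## 3. Main results

### 3.1. Connection to regression

Write $A=UF+D$ with $U\in\mathbb R^{m\times k}$ and $F\in\mathbb R^{k\times n}$. A column $\omega$ of $\Omega$ produces
$$A\omega=U(F\omega)+D\omega,$$
which is one observation of a linear model with $k$ covariates. Every weighted least-squares estimate of $U$ has its columns in the range of $A\Omega$. The weights appear only in the analysis, so they may depend on $U$ and $F$.

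The analysis in [17] requires the sample covariance of the covariates to be accurate, and this is where moments and logarithms enter. We require only that the fitted model predict a fresh observation well. Whatever the distribution, a fresh observation has expected leverage at most $k/(\ell+1)$.

### 3.2. Independent columns

**Definition 3.1 (Mixture model).** The random matrix $\Omega\in\mathbb R^{n\times\ell}$ follows the model $(\Gamma,\eta)$ with constant $\kappa$ if the following hold.

1. *Independence:* its columns are independent copies of $\Gamma\eta$, where the random matrix $\Gamma\in\mathbb R^{n\times d}$ and the random vector $\eta\in\mathbb R^d$ are independent.
2. *Normalization:* $\mathbb E\,\eta\eta^\top=I$ and $\mathbb E\langle\eta,u\rangle^4\le\kappa\|u\|^4$ for all $u$.

The model is *standard* if $\eta$ has i.i.d. standard normal entries or i.i.d. random signs; one may then take $\kappa=3$. The *loss of the model* is
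$$\mathcal L(R)=-\log\mathbb E\exp\big(-\|R\Gamma\|_F^2\big).\tag{3.1}$$

Nothing is assumed about $\Gamma$. In particular, every random vector $\omega$ is covered: take $d=1$, $\Gamma=\omega$, and a random sign $\eta$, which does not affect the range. This is a standard model with $\kappa=1$.

**Theorem 3.2 (Independent columns).** *Let $\Omega$ satisfy Definition 3.1, let $\mathcal L$ be the loss (3.1), and let $A\in\mathbb R^{m\times n}$ be arbitrary. Then*
$$\mathbb E\big[e^{-\mathrm{opt}}-e^{-\mathrm{opt}(\Omega)}\big]\le\frac{2\kappa k}{\ell+1}.\tag{3.2}$$
*If the model is standard, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$e^{-\mathrm{opt}}-e^{-\mathrm{opt}(\Omega)}\le C\,\frac{k+\log(1/\delta)}{\ell}.\tag{3.3}$$

*Proof.* See Sections 4.2 and 4.3.

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose $\mathrm{opt}\le1$ and let $0<\varepsilon\le1$. Then*
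$$\mathcal L(A-QQ^\top A)\le\mathrm{opt}(\Omega)\le\mathrm{opt}+\varepsilon$$
*except with probability at most $9\kappa k/(\varepsilon(\ell+1))$. For a standard model, the failure probability is at most $\delta$ once $\ell\ge C(k+\log(1/\delta))/\varepsilon$.*

*Proof.* By (2.1), the difference $e^{-\mathrm{opt}}-e^{-\mathrm{opt}(\Omega)}$ is nonnegative. On the failure event it exceeds $e^{-1}(1-e^{-\varepsilon})\ge2\varepsilon/9$. Apply Markov's inequality to (3.2), or use (3.3). ∎

The condition $\mathrm{opt}\le1$ is a choice of scale. It holds for $tA$ when $t>0$ is small enough, and the algorithm does not need to know $t$.

For isotropic columns satisfying the fourth-moment bound, one may take $\Gamma=I$, so that $\mathcal L(R)=\|R\|_F^2$. This recovers a relative Frobenius bound with $O(\kappa k/\varepsilon)$ samples at constant failure probability. It applies to the sub-Gaussian and log-concave models of [17].

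### 3.3. Independent entries

Suppose the entries of $\Omega$ are independent copies of $\sqrt s\,\eta$, where $s\ge0$ and $\eta$ is an independent standard normal variable or random sign. With $\Gamma=\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_n})$, the expectation in (3.1) factorizes:
$$\mathcal L(R)=\sum_{j=1}^n\rho(\|Re_j\|),\qquad\rho(r)=-\log\mathbb E e^{-sr^2}.\tag{3.4}$$
Every symmetric random variable $\xi$ has this form with $s=\xi^2$. We write
$$\rho_\xi(r)=-\log\mathbb E e^{-r^2\xi^2}.$$
For nonsymmetric entries, differences of pairs of columns lie in the range of $\Omega$. The upper bounds therefore hold with $2\ell$ columns and the profile $\rho_{\xi-\xi'}$, where $\xi'$ is an independent copy of $\xi$.

For stable laws the profile in (3.4) is homogeneous, and the choice of scale disappears.

**Theorem 3.4 (Stable entries).** *Let $0<p\le2$, $0<\varepsilon\le1$ and $0<\delta<1$. Let $\Omega\in\mathbb R^{n\times\ell}$ have i.i.d. symmetric $p$-stable entries, with*
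$$\ell\ge C\,\frac{k+\log(1/\delta)}{\varepsilon}.$$
*For each $A\in\mathbb R^{m\times n}$, with probability at least $1-\delta$, the range of $A\Omega$ contains a subspace $\widehat H$ of dimension at most $k$ such that*
$$\sum_j\|a_j-QQ^\top a_j\|^p\le\sum_j\operatorname{dist}(a_j,\widehat H)^p\le(1+\varepsilon)\min_{\dim H\le k}\sum_j\operatorname{dist}(a_j,H)^p.$$

*Proof.* By Section 2.1 and (3.4), a multiple of $\Omega$ follows a standard model with profile $r^p$. If $\mathrm{opt}>0$, scale $A$ so that $\mathrm{opt}=1$ and apply Corollary 3.3. If $\mathrm{opt}=0$, apply it to $tA$ and let $t\to\infty$. ∎

### 3.4. The distribution determines the loss

The next result shows that the profile $\rho_\xi$ is not an artifact of the proof.

**Theorem 3.5 (Necessary and sufficient condition).** *Let $\xi$ be symmetric and not almost surely zero, and let $\Omega$ have i.i.d. entries distributed as $\xi$. Let $\rho$ be a profile, and let $\mathrm{opt}_k(A)$ be the optimal rank-$k$ value of $\mathcal L_\rho$. The following are equivalent.*

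*(a) There are $\ell$ and $K$ such that, for all $m,n$ and all $A\in\mathbb R^{m\times n}$ with $\mathrm{opt}_1(A)\le1$,*
$$\mathbb P\{\mathcal L_\rho(A-QQ^\top A)\le K\}\ge\tfrac12.\tag{3.5}$$

*(b) There are $K$ and $K'$, depending only on $\xi$ and $\rho$, such that (3.5) holds for all $m,n,k$, all $\ell\ge K'k$, and all $A$ with $\mathrm{opt}_k(A)\le1$.*

*(c) The ratio $\rho/\rho_\xi$ is bounded above and away from zero on $(0,1]$.*

*Proof.* See Section 4.4.

In (c), the function $\rho_\xi$ may be replaced by
$$\mu(r)=\mathbb E\min\{1,r^2\xi^2\}.$$
Indeed, $(1-e^{-1})\mu\le1-e^{-\rho_\xi}\le\mu$, and $\rho_\xi$ is bounded on $(0,1]$.

For $\rho(r)=r^p$, statement (a) is a constant-factor approximation guarantee. If $p=2$, condition (c) says that the variance is finite. If $p<2$, it holds when $\mathbb P\{|\xi|>x\}$ has exact order $x^{-p}$, and it fails when the variance is finite. If $p>2$, it never holds.

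Thus Gaussian matrices fail for the sum of distances, and Cauchy matrices fail for the Frobenius norm. These failures need not appear in experiments. For instance, if the right singular vectors of $A$ are Haar distributed, all test matrices of full column rank give the same distribution of the Frobenius and spectral errors.

### 3.5. Optimality of the number of samples

Both terms in (3.3) are needed in general. Let $\omega$ equal each of $e_1,\dots,e_k$ with probability $\theta$, and $0$ otherwise. Take $\Gamma=\omega$ and $A=I_k$. The left side of (3.3) is then $(1-e^{-1})\theta$ times the number of unsampled coordinates. For $\ell\ge k$ and $\theta=1/(2\ell)$, its mean has order $k/\ell$. For $k=1$ and $\theta=1-\delta^{1/\ell}$, it has order $\min\{1,\log(1/\delta)/\ell\}$ with probability $\delta$.

For the profile $r^p$, the rate cannot be improved by any other test matrix.

**Theorem 3.6 (Lower bound).** *Let $0<p\le2$ and $k\le\ell$, and let $n\ge4000\ell^2/(pk)$ be a multiple of $k$. For every random matrix $\Omega\in\mathbb R^{n\times\ell}$ there is a matrix $A\in\mathbb R^{(n+k)\times n}$ of rank $n$ such that, with probability at least $3/4$,*
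$$\sum_j\|a_j-QQ^\top a_j\|^p\ge\Big(1+\frac{pk}{300\,\ell}\Big)\min_{\dim H\le k}\sum_j\operatorname{dist}(a_j,H)^p.$$

*Proof.* See Section 4.5.

### 3.6. Summary and applications of the results

Table 1 lists some instances of (3.4). Corollary 3.3 applies to all of them with the same number of samples.

| Entries of $\Omega$ | $s$ | $\eta$ | Profile $\rho(r)$ |
|---|---|---|---|
| Gaussian or Rademacher | $1$ | normal or sign | $r^2$ |
| Symmetric $p$-stable | positive $p/2$-stable | normal | $r^p$ |
| Laplace | exponential | normal | $\log(1+r^2)$ |
| Normal inverse Gaussian | inverse Gaussian | normal | $\sqrt{1+r^2}-1$ |
| Sparse Rademacher, density $\theta$ | Bernoulli$(\theta)$ | sign | $-\log(1-\theta+\theta e^{-r^2})$ |

*Table 1. Entry distributions and their profiles.*

**Designing a test matrix.** Suppose the desired profile is $\phi(r^2)$ for a Bernstein function $\phi$, and an upper bound $\Lambda>0$ on the optimal loss is known. Choose $s$ with $\mathbb Ee^{-ts}=e^{-\phi(t)/\Lambda}$. Corollary 3.3 then gives an excess loss of at most $\varepsilon\Lambda$.

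**Constrained factorizations.** The proof of Theorem 3.2 never changes the right factor $F$. That theorem and Corollary 3.3 therefore remain valid when $F$ is restricted to any fixed set in both infima. Cluster indicator matrices give an example: with the sample size and probability of Theorem 3.4, a Cauchy sketch spans $(1+\varepsilon)$-optimal Euclidean $k$-median centers.

**Nyström approximation.** The Nyström approximation of $A^\top A$ is $A^\top QQ^\top A$. The diagonal entries of its error are $\|a_j-QQ^\top a_j\|^2$, so the column-wise bounds apply to them directly.

## 4. Proofs

### 4.1. Auxiliary results

**Lemma 4.1.** *Let $\eta$ satisfy the normalization in Definition 3.1, and let $M,N$ be fixed matrices with $d$ columns. Then $\mathbb E\|M\eta\|^2\|N\eta\|^2\le\kappa\|M\|_F^2\|N\|_F^2$. If $f\ge0$ is convex and nonincreasing, then*
$$\mathbb E\big[\|M\eta\|^2f(\|N\eta\|^2)\big]\ge\|M\|_F^2\,f(\kappa\|N\|_F^2).$$

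*Proof.* For the first claim, apply Cauchy–Schwarz to each pair of rows and sum. For the second, assume $M\ne0$ and apply Jensen's inequality under the probability density $\|M\eta\|^2/\|M\|_F^2$. ∎

Next fix $U\in\mathbb R^{m\times k}$, $\lambda>0$, and vectors $x_i\in\mathbb R^m$, $y_i\in\mathbb R^k$. Define
$$G_t=\lambda I+\sum_{i\le t}y_iy_i^\top,\qquad U_t=\Big(\sum_{i\le t}x_iy_i^\top\Big)G_t^{-1},$$
$$z_i=x_i-Uy_i,\qquad h_{t,i}=y_i^\top G_t^{-1}y_i,\qquad u_{t,i}=(U_t-U)y_i .$$
The columns of $U_t$ lie in the span of $x_1,\dots,x_t$.

**Lemma 4.2.** *For $t\ge1$, with sums over $i\le t$:*

1. $\sum_i h_{t,i}\le k$.
2. $\sum_i\|z_i-u_{t,i}\|^2\le\sum_i\|z_i\|^2+\lambda\|U\|_F^2$.
3. $\sum_i\big(\|u_{t,i}\|^2-\langle z_i,u_{t,i}\rangle\big)\le\lambda\|U\|_F^2/4$.
4. *With $\tau=y_t^\top G_{t-1}^{-1}y_t$, we have $h_{t,t}=\tau/(1+\tau)$ and $z_t-u_{t,t}=(1-h_{t,t})(x_t-U_{t-1}y_t)$.*

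*Proof.* The first sum equals $k-\lambda\operatorname{tr}G_t^{-1}$. The second claim holds because $U_t$ minimizes $\sum_i\|x_i-Vy_i\|^2+\lambda\|V\|_F^2$ over $V$.

The normal equations are $\sum_i(z_i-u_{t,i})y_i^\top=\lambda U_t$. Taking the inner product with $U_t-U$ and using $\langle U_t,U_t-U\rangle\ge-\|U\|_F^2/4$ gives the third claim.

The fourth follows from the Sherman–Morrison formula and the identity $U_t=U_{t-1}+(x_t-U_{t-1}y_t)y_t^\top G_t^{-1}$. ∎

The last lemma removes an unlikely event without changing any second moment.

**Lemma 4.3.** *Let $\eta$ have i.i.d. standard normal entries or i.i.d. random signs. Let $\mathcal E\subseteq\mathbb R^d$ be a Borel set with $\mathbb P\{\eta\notin\mathcal E\}\le36^{-2}$. There is a Borel function $0\le w\le2$, vanishing outside $\mathcal E$, with $\mathbb E[w(\eta)\eta\eta^\top]=I$.*

*Proof.* The set of matrices $\mathbb E[w\eta\eta^\top]$ with $0\le w\le2\cdot\mathbf 1_{\mathcal E}$ is convex. It is compact by weak compactness in $L_2$. If it does not contain $I$, separation gives a quadratic form $q=\eta^\top H\eta$ with
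$$\mathbb Eq>2\,\mathbb E[q_+\mathbf 1_{\mathcal E}].$$
In particular $\mathbb Eq>0$, so $\mathbb E|q|\le2\mathbb Eq_+$.

Polynomials of degree at most two in $\eta$ satisfy $\|q\|_{L_4}\le3\|q\|_{L_2}$ ([11, Chapter 5] and [15, Chapter 9]). Hölder's inequality then gives $\|q\|_{L_2}\le9\|q\|_{L_1}$. By Cauchy–Schwarz,
$$\mathbb E[q_+\mathbf 1_{\mathcal E^c}]\le\tfrac1{36}\|q\|_{L_2}\le\tfrac12\mathbb Eq_+ .$$
Hence $2\mathbb E[q_+\mathbf 1_{\mathcal E}]\ge\mathbb Eq_+\ge\mathbb Eq$, a contradiction. ∎

### 4.2. Independent columns: the expectation bound

*Proof of (3.2).* Fix $A=UF+D$ as in Section 3.1, and fix $\lambda>0$. Let $(\Gamma_i,\eta_i)$, $i\le\ell+1$, be independent copies of $(\Gamma,\eta)$, the first $\ell$ of which generate $\Omega$. We apply Lemma 4.2 to
$$x_i=\sqrt{\chi_i}\,A\Gamma_i\eta_i,\qquad y_i=\sqrt{\chi_i}\,F\Gamma_i\eta_i,\qquad\chi_i=\exp(-\|D\Gamma_i\|_F^2).\tag{4.1}$$
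Put $R=A-U_\ell F$, so that $\mathrm{opt}(\Omega)\le\mathcal L(R)$. Drop the index $\ell+1$ from the last sample and set
$$v_0=\|D\Gamma\|_F^2,\quad v=\|R\Gamma\|_F^2,\quad\tau=y^\top G_\ell^{-1}y,\quad b=\chi\|G_\ell^{-1/2}F\Gamma\|_F^2,\quad g=e^{-2\kappa b}.$$

**Step 1. Bounding the leverage.** Exchangeability and parts 1 and 4 of Lemma 4.2 give $\mathbb E[\tau/(1+\tau)]\le k/(\ell+1)$.

Condition on everything except $\eta$. Then $\tau=\|N\eta\|^2$ for a fixed matrix with $\|N\|_F^2=b$. By Lemma 4.1, the conditional mean of $\tau/(1+\tau)$ is at least $b/(1+\kappa b)$. Since $1-e^{-x}\le x/(1+x/2)$ for $x\ge0$, we obtain
$$\mathbb E[1-g]\le\frac{2\kappa k}{\ell+1}.\tag{4.2}$$

**Step 2. Bounding the prediction error.** We have $\mathbb E\|z_i\|^2=\mathbb E[\chi v_0]\le1/e$. Exchangeability and parts 2 and 4 of Lemma 4.2 give
$$\mathbb E\,\frac{\chi\|R\Gamma\eta\|^2}{(1+\tau)^2}\le\mathbb E[\chi v_0]+\frac{\lambda\|U\|_F^2}{\ell+1}.$$
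By Lemma 4.1, the mean over $\eta$ of the fraction on the left is at least $\chi v(1+\kappa b)^{-2}\ge g\chi v$. Therefore
$$\mathbb E[g\chi v]\le\mathbb E[\chi v_0]+\frac{\lambda\|U\|_F^2}{\ell+1}.\tag{4.3}$$

**Step 3. Combining the steps.** Convexity of the exponential gives $e^{-v}\ge\chi(1+v_0-v)$. Also $0\le g\le1$ and $\chi(1+v_0)\le1$. Hence
$$e^{-v}\ge ge^{-v}\ge g\chi(1+v_0-v)\ge\chi+\chi v_0-(1-g)-g\chi v .$$
Take expectations and use (4.2) and (4.3). Since $\mathbb E\chi=e^{-\mathcal L(D)}$ and $\Gamma$ is independent of $R$,
$$\mathbb Ee^{-\mathrm{opt}(\Omega)}\ge\mathbb Ee^{-\mathcal L(R)}=\mathbb Ee^{-v}\ge e^{-\mathcal L(D)}-\frac{2\kappa k+\lambda\|U\|_F^2}{\ell+1}.$$
Let $\lambda\to0$, and then let $\mathcal L(D)$ decrease to $\mathrm{opt}$. ∎

### 4.3. Independent columns: the deviation bound

*Proof of (3.3).* Fix $A=UF+D$ and choose $\lambda>0$ with $\lambda\|U\|_F^2\le1$. Keep the notation $v_0=\|D\Gamma\|_F^2$ and $\chi=e^{-v_0}$.

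**Step 1. Making the noise bounded.** The matrix $M=\sqrt\chi\,D\Gamma$ satisfies $\|M\|_F^2\le1/e$. Enumerate the positive semidefinite $d\times d$ matrices with rational entries and trace at most one. Let $N=N(\Gamma)$ be the first with $N\succeq M^\top M$.

By Markov's inequality, Lemma 4.3 applies to $\{\eta:\eta^\top N\eta\le36^2\}$. Call the resulting function $w_N$, and put $\tilde\eta=\sqrt{w_N(\eta)}\,\eta$. Only countably many functions $w_N$ occur, so $\tilde\eta$ is measurable. Conditionally on $\Gamma$, it satisfies the normalization in Definition 3.1 with constant $12$.

Define $x_i,y_i$ for $i\le\ell$ by (4.1), with $\tilde\eta_i$ in place of $\eta_i$. These pairs are i.i.d., each $x_i$ lies in the range of $A\Omega$, and
$$\|z_i\|^2\le b_0:=2\cdot36^2 .$$

**Step 2. A bounded score.** Put $W_0=384(b_0+1)$ and $T=38W_0+8b_0$. For $\|z\|^2\le b_0$, define
$$\Theta(z,u)=\min\{T+1,\ \tfrac32\|u\|^2-2\langle z,u\rangle\},\qquad\Theta_0(z,u)=\Theta(z,u)-\tfrac14\min\{1,\|u\|^2\}.$$
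Condition on $\Gamma$. Let $z=M\tilde\eta$, and let $a=M'\tilde\eta$ for a fixed matrix $M'$. We claim that
$$\mathbb E\,\Theta_0(z,a)\ge\min\big\{1,\ \mathbb E[\|z-a\|^2-\|z\|^2]\big\}.\tag{4.4}$$

To prove this, set $X=\frac54\|a\|^2-2\langle z,a\rangle$ and $W=\mathbb E\|a\|^2$. Then $\Theta_0(z,a)\ge\min\{T,X\}$ and $X\ge\frac14\|a\|^2-b_0$. Lemma 4.1 gives $\mathbb E\|a\|^4\le12W^2$, and so $\mathbb EX^2\le38W^2+8b_0W$.

If $W\le W_0$, the inequality $\min\{T,X\}\ge X-X^2/(4T)$ gives
$$\mathbb E\min\{T,X\}\ge\mathbb EX-W/4=\mathbb E[\|z-a\|^2-\|z\|^2].$$
If $W>W_0$, the Paley–Zygmund inequality gives $\mathbb P\{\|a\|^2\ge W/2\}\ge1/48$. The nonnegative variable $\min\{T,X\}+b_0$ is at least $W_0/8$ on this event. Hence $\mathbb E\min\{T,X\}\ge W_0/384-b_0=1$. This proves (4.4).

We also need the following deterministic bound, valid for all $a$ and all $h\in[0,1]$:
$$\Theta_0\big(z,(1-h)a+hz\big)\ge\Theta_0(z,a)-C_1h.\tag{4.5}$$
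Uniformly in $z$, the function $\Theta_0(z,\cdot)$ is bounded, Lipschitz, and constant outside a ball of some absolute radius $r_0$. If $h\ge1/2$, boundedness gives (4.5). If $h<1/2$ and $\|a\|>2r_0+\sqrt{b_0}$, both arguments lie outside that ball. In the remaining case the arguments differ by $h\|z-a\|\le2h(r_0+\sqrt{b_0})$, and the Lipschitz bound applies.

Now define
$$J_t=\Theta(z_t,u_{t,t})+(C_1+1)h_{t,t},\qquad S_t=\min\{1,\|u_{t,t}\|^2\}+h_{t,t}.$$
The quantity $|\Theta(z,u)|$ is at most an absolute multiple of $\min\{1,\|u\|\}$. Hence $|J_t|\le C_2$ and $J_t^2\le C_2S_t$ for some $C_2$. With $\vartheta=1/(4C_2)$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$e^{\pm\vartheta J_t}\le1+\vartheta\big(\pm J_t+S_t/4\big).\tag{4.6}$$
All sums over $t$ below run over $\ell/2<t\le\ell$.

**Step 3. Conditioning on the past.** Let
$$\gamma_t=e^{-\mathcal L(D)}-e^{-\mathcal L(A-U_{t-1}F)},\qquad a=(U_{t-1}-U)y_t .$$
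Part 4 of Lemma 4.2 says that $u_{t,t}=(1-h_{t,t})a+h_{t,t}z_t$. By (4.5), $J_t-S_t/4\ge\Theta_0(z_t,a)$.

Condition on the first $t-1$ samples and on $\Gamma=\Gamma_t$, and write $v=\|(A-U_{t-1}F)\Gamma\|_F^2$. By (4.4), the conditional mean of $\Theta_0(z_t,a)$ is at least
$$\min\{1,\chi(v-v_0)\}\ge e^{-v_0}-e^{-v}.$$
The right side has mean $\gamma_t$ over $\Gamma_t$. By (4.6), the mean of $e^{-\vartheta J_t}$ given the first $t-1$ samples is at most $1-\vartheta\gamma_t\le e^{-\vartheta\gamma_t}$. Therefore
$$\mathbb E\exp\Big(\vartheta\sum_t(\gamma_t-J_t)\Big)\le1.\tag{4.7}$$

**Step 4. Conditioning on the unordered sample.** Let $\mathcal G_t$ be generated by the unordered collection of the first $t$ pairs $(x_i,y_i)$ and by the later pairs in their order. The scores $J_{t+1},\dots,J_\ell$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the $t$th pair is uniform among the first $t$. Moreover,
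$$J_t+S_t/4\le2\big(\|u_{t,t}\|^2-\langle z_t,u_{t,t}\rangle\big)+(C_1+2)h_{t,t}.$$
Parts 1 and 3 of Lemma 4.2, together with (4.6), give
$$\mathbb E[e^{\vartheta J_t}\mid\mathcal G_t]\le1+\vartheta(C_1+3)k/t.$$
Apply this for increasing $t$. Since $\sum_t1/t\le1$,
$$\mathbb E\exp\Big(\vartheta\sum_tJ_t\Big)\le e^{\vartheta(C_1+3)k}.\tag{4.8}$$

**Step 5. Combining the steps.** By (4.7), (4.8) and Cauchy–Schwarz,
$$\mathbb E\exp\Big(\frac\vartheta2\sum_t\gamma_t\Big)\le e^{\vartheta(C_1+3)k/2}.$$
Thus, with probability at least $1-\delta$,
$$\sum_t\gamma_t\le(C_1+3)k+2\vartheta^{-1}\log(1/\delta).$$
The sum has at least $\ell/2$ terms, and each is at least $e^{-\mathcal L(D)}-e^{-\mathrm{opt}(\Omega)}$. This proves (3.3) with $\mathcal L(D)$ in place of $\mathrm{opt}$. The resulting events are nested as $\mathcal L(D)$ decreases to $\mathrm{opt}$, so the bound passes to the limit. ∎

### 4.4. The distribution determines the loss

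*Proof of Theorem 3.5.* Clearly (b) implies (a).

**Step 1. (c) implies (b).** Use the model $\Gamma=\operatorname{diag}(|\xi_1|,\dots,|\xi_n|)$ with random signs, whose loss is $\mathcal L=\mathcal L_{\rho_\xi}$. Write $A=UF+D$ with $\mathcal L_\rho(D)\le1$. At most $1/\rho(1)$ columns of $D$ have norm greater than one. Move them into the low-rank term, whose rank becomes at most $k'=k+\lfloor1/\rho(1)\rfloor$. Now all columns of $D$ have norm at most one. By (c), $\mathcal L(D)\le L$ for a constant $L$ depending only on $\xi$ and $\rho$.

Apply (3.2) at rank $k'$, together with Markov's inequality. For $K'$ large enough,
$$\mathbb P\{\mathcal L(A-QQ^\top A)\le L+1\}\ge3/4.\tag{4.9}$$

It remains to exclude very long error columns. Use the construction of Section 4.2 with $\lambda\|U\|_F^2\le1$, and let $\mathbb E'$ average over the last sample. Define $c_0>0$ by
$$2c_0=e^{-L}\,\mathbb E\big[e^{-\xi^2}\min\{1,\xi^2\}\big].$$
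By independence of the entries, $\mathbb E'[\chi\min\{1,\xi_j^2\}]\ge2c_0$ for every $j$.

Increase $K'$ if necessary. By (4.2), (4.3) and Markov's inequality, with probability at least $3/4$ we have both $\mathbb E'[1-g]\le c_0$ and $\mathbb E'[g\chi v]\le8$. On this event $\mathbb E'[g\chi\xi_j^2]\ge c_0$ for every $j$, and so
$$c_0\|A-QQ^\top A\|_F^2\le c_0\|R\|_F^2\le\mathbb E'[g\chi v]\le8.$$
By (c) and continuity, $\rho$ is at most a constant multiple of $\rho_\xi$ on $[0,\sqrt{8/c_0}]$. Combining this with (4.9) proves (b).

**Step 2. A family of hard inputs.** Assume (a). For positive integers $n_1,n_2$ and numbers $\alpha,r>0$, let
$$A=\begin{bmatrix}\alpha\mathbf 1_{n_1}^\top&0\\0&rI_{n_2}\end{bmatrix},\qquad A\Omega=\begin{bmatrix}\alpha\zeta^\top\\ r\Xi\end{bmatrix}.$$
Here $\zeta\in\mathbb R^\ell$ is the sum of the first $n_1$ rows of $\Omega$, and $\Xi$ consists of the other rows. We have $\mathrm{opt}_1(A)\le n_2\rho(r)$.

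Fix $t>0$. Truncating the entries at $1/(t\alpha)$ and using symmetry and Chebyshev's inequality gives
$$\mathbb P\{t\alpha\|\zeta\|>1\}\le\ell n_1\mu(t\alpha).$$

Next, let $q_j$ be the $j$th row of the matrix $t\cdot r\,\Xi$, viewed as a column vector and shortened to norm one if it is longer. Then $t^2r^2\Xi^\top\Xi\succeq\sum_jq_jq_j^\top$. By symmetry, $\mathbb Eq_jq_j^\top=\beta I$, where $\ell\beta=\mathbb E\|q_j\|^2\ge\mu(tr)$. Also
$$\mathbb E\Big\|\sum_j(q_jq_j^\top-\beta I)\Big\|_F^2\le n_2\,\mathbb E\|q_1\|^4\le n_2\ell\beta .$$
Suppose $n_2\mu(tr)\ge32\ell^2$. Chebyshev's inequality then shows that $t^2r^2\Xi^\top\Xi\succeq(n_2\beta/2)I\succeq I$ with probability at least $7/8$.

Suppose also that $8\ell n_1\mu(t\alpha)\le1$. With probability at least $3/4$, we then have $|\alpha\zeta^\top c|\le\|r\Xi c\|$ for all $c$. On this event the range of $A\Omega$ makes an angle of at least $45^\circ$ with the first coordinate axis. Each of the first $n_1$ columns therefore has error at least $\alpha/2$. Comparing with (3.5), we obtain
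$$n_2\rho(r)\le1,\quad n_2\mu(tr)\ge32\ell^2,\quad8\ell n_1\mu(t\alpha)\le1\quad\Longrightarrow\quad n_1\rho(\alpha/2)\le K.\tag{4.10}$$

**Step 3. (a) implies (c).** The function $\mu$ is a profile, and
$$\min\{1,t^2\}\mu(r)\le\mu(tr)\le\max\{1,t^2\}\mu(r).\tag{4.11}$$

For the upper bound, fix $n_2$ with $n_2\mu(1)\ge32\ell^2$. Then fix $r$ with $n_2\rho(r)\le1$, and put $t=1/r$. For small $\alpha$, take $n_1=\lfloor1/(8\ell\mu(t\alpha))\rfloor$. By (4.10),
$$\rho(\alpha/2)\le16K\ell\,\mu(t\alpha).$$

For the lower bound, put $\alpha=1$ and fix $n_1$ with $n_1\rho(1/2)>K$. Then fix $t$ with $8\ell n_1\mu(t)\le1$. For small $r$, take $n_2=\lfloor1/\rho(r)\rfloor$. The middle hypothesis of (4.10) must fail, so
$$\rho(r)\ge\mu(tr)/(64\ell^2).$$

By (4.11), these two bounds show that $\rho$ and $\mu$ are comparable near zero. Continuity extends this to $(0,1]$, where $\mu$ is comparable to $\rho_\xi$. ∎

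### 4.5. The lower bound

The construction adds random signs to an example of the type used by Deshpande and Vempala [5].

*Proof of Theorem 3.6.* Divide $\{1,\dots,n\}$ into $k$ groups of equal size. Let the $j$th column of $F\in\mathbb R^{k\times n}$ be $\sigma_je_{c(j)}$, where $c(j)$ is the group of $j$ and $\sigma_j=\pm1$. Set
$$A=\begin{bmatrix}4F\\ I_n\end{bmatrix}.$$
Its optimal rank-$k$ loss is at most $n$.

**Step 1. Choosing the signs.** Let $P$ be the orthogonal projector onto the range of $\Omega$. For independent random signs, $\mathbb E\|FP\|_F^2=\mathbb E\operatorname{tr}P\le\ell$. Hence some fixed choice of signs satisfies $\mathbb P\{\|FP\|_F^2\le4\ell\}\ge3/4$. On this event, at least half of the rows $f_c^\top$ of $F$ satisfy $\|Pf_c\|^2\le8\ell/k$. Call the corresponding groups *weak*.

**Step 2. Bounding each column error.** For $u\in\operatorname{range}P$ we have $2u_j\le2\sqrt{P_{jj}}\,\|u\|\le2P_{jj}+\|u\|^2/2$. Therefore
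$$\|a_j-Au\|^2\ge1-2P_{jj}+\tfrac12\|u\|^2+16\big(\sigma_j-\langle f_{c(j)},u\rangle\big)^2 .$$
Suppose $j$ belongs to a weak group. If $|\langle f_{c(j)},u\rangle|\le1/2$, the last term is at least $4$. Otherwise $\|u\|^2\ge k/(32\ell)$. Thus every column has squared error at least $1-2P_{jj}$, and at least half have squared error at least $1+k/(64\ell)-2P_{jj}$.

**Step 3. Summing.** For $x\ge1$ and $y\ge0$ we have $(x-y)_+^{p/2}\ge x^{p/2}-y$. Since $k\le\ell$, we also have $(1+k/(64\ell))^{p/2}\ge1+pk/(130\ell)$. The total loss is therefore at least
$$n\Big(1+\frac{pk}{260\ell}\Big)-2\ell\ge n\Big(1+\frac{pk}{300\ell}\Big),$$
where the last inequality uses $n\ge4000\ell^2/(pk)$. ∎

## 5. Conclusions

For test matrices with i.i.d. columns, the distribution selects the loss in which the randomized SVD is accurate. In that loss, and at the scale of Corollary 3.3, every distribution needs only $O((k+\log(1/\delta))/\varepsilon)$ samples. For symmetric i.i.d. entries, the column-wise loss is unique up to constant factors near zero. Finite variance corresponds to the Frobenius norm, and heavier tails correspond to losses that are less sensitive to outlying columns.

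Several questions remain.

1. What is the sharp constant in Theorem 3.4 as a function of $p$?
2. Is there a distribution-free analogue of Theorem 3.2 for the spectral norm?
3. For which profiles satisfying Theorem 3.5(c) can the constant bound (3.5) be strengthened to an excess of $\varepsilon$ with $O(k/\varepsilon)$ samples?
4. Which losses belong to test matrices with dependent columns, such as subsampled trigonometric transforms?
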